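# The Price of Local Aggregation in Hierarchical Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical over-the-air federated learning (HOTAFL), $C$ clusters of $M$ users aggregate $I$ times at $K$-antenna intermediate servers per global iteration, with $\tau$ gradient steps before each aggregation. We determine how much worse this can be than flat federated learning (FL). We assume $L$-smooth, $\mu$-strongly convex losses with $L\ge2\mu$, exact gradients, equal path losses, a unit-gain combiner, a constant transmit gain, $C,M,K,I\ge2$, and more than $2MC$ model parameters. The step size is constant, with $1/(L\tau I)\le\eta\le\min\{1/L,1/(\mu\tau I)\}$. Under the best user association, which may change between global iterations, the worst-case limiting mean squared distance from the limit of error-free flat FL has order
$$\frac{\Gamma}{\mu}\min\Big\{1,u\Big(\frac IM+\frac1K\Big)\Big\}+\frac{\sigma^2}{\mu\eta\tau}.$$
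Here $u=\min\{1,\eta L\tau\}$, $\Gamma$ is the dataset bias, and $\sigma^2$ is the noise energy of one local aggregation. No term decays with $C$. The lower bound holds for every association, on losses that error-free flat FL minimizes exactly. We also show that, with error-free links and clusters sharing a fixed point, local aggregation can slow asymptotic convergence by a factor of order $1+\tau/I$. Relative to the local contraction factor of flat FL, no greater slowdown is possible.

## I. Introduction

Federated learning (FL) trains a model by repeatedly averaging the updates of mobile users (MUs) at a parameter server (PS) [1]. Over a wireless channel, the average can be formed over the air (OTA), and a large receive array can stand in for channel knowledge at the transmitters [2].

Aygün, Kazemi, Gündüz and Duman [3], [4] added a layer of intermediate servers (ISs). In their scheme, HOTAFL, each IS aggregates its own cluster several times before reporting to the PS. They conclude that local aggregation improves both accuracy and speed. In their convergence bound, the interference and noise terms decrease with the number of clusters.

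Other analyses of hierarchical FL also give upper bounds [5], [6]. The closest is that of Wang et al. [6]. For random clusters, step sizes $O(1/(L\tau I))$ and uniformly bounded gradient dissimilarity, their bound grows quadratically in $I$. It lies between the bounds for flat FL with periods $\tau$ and $\tau I$, which they call sandwich behavior. For flat FL, it is known that local steps move the fixed point [7] and that noise causes a bias which averaging does not remove [8]–[10]. Recent bounds under heterogeneity appear in [11], [12]. To our knowledge, no earlier work bounds the cost of the intermediate layer from below for every clustering, or decides whether the sandwich holds for actual errors.

We answer both questions under the assumptions listed in the abstract. Theorem 1 bounds the distance between HOTAFL with random clusters and flat FL on the same losses. The bound is linear in $I$, allows step sizes up to $\tau I$ times those of [6], and needs no uniform gradient bound. Theorem 2 matches it for every clustering, on losses for which error-free flat FL has no error at any period. Theorem 3 shows that local aggregation can also make convergence slower than flat FL with either period. Thus the sandwich between upper bounds does not extend to accuracy or speed.

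Sections II and III describe the model. Section IV gives the convergence analysis, Section V constructs the worst-case examples, and Section VI concludes.

## II. System Model

There are $n=MC$ MUs, where $M,C\ge2$. The goal is to minimize
$$F(\theta)=\frac1n\sum_{m=1}^nF_m(\theta),\qquad\theta\in\mathbb R^{2N}.$$
Let $\theta^*$ be the minimizer. As in [3], the dataset bias is
$$\Gamma=F(\theta^*)-\frac1n\sum_m\min F_m.$$

An *association* partitions the MUs into $C$ clusters of size $M$. An association rule chooses this partition at the start of each global iteration. It may be fixed or random, and it may depend on the losses and on the past.

Let $T_m$ be the map that performs $\tau$ exact gradient steps of size $\eta$ on $F_m$. For a set $S$ of MUs, let $T_S$ be the average of $T_m$ over $m\in S$. We write
$$q=(1-\eta\mu)^\tau,\qquad\lambda=1-q,\qquad u=\min\{1,\eta L\tau\}.$$
The notation $\lesssim$ and $\gtrsim$ hides absolute constants.

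## III. Hierarchical Over-the-Air FL

### A. Ideal Communication

In global iteration $t$, the IS of cluster $S$ starts from $x^0=\theta(t)$ and computes $x^{i+1}=T_Sx^i$ for $0\le i<I$. The PS takes $\theta(t+1)$ to be the average of the $C$ final models.

*Flat FL with period $\tau$* iterates $T_{[n]}$, and we denote its limit by $\bar\theta$. We call the losses *flat-exact* if flat FL converges to $\theta^*$ for every period and every step size in $(0,1/L]$.

### B. OTA Communication

*1) Local aggregation.* As in [3], we identify $\mathbb R^{2N}$ with $\mathbb C^N$. Each MU sends $\Delta_m=T_mx^i-x^i$ uncoded, with gain $P$. On symbol $j$, the $K\ge2$ antennas of its IS receive
$$y_j=P\sum_{m\in S}h_{m,j}\Delta_{m,j}+z_j .$$
The vectors $h_{m,j}\sim\mathcal{CN}(0,\beta\sigma_h^2\mathrm{Id})$ and $z_j\sim\mathcal{CN}(0,\sigma_z^2\mathrm{Id})$ are independent across all indices. We take equal path losses $\beta$ to isolate the effect of the hierarchy.

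The IS uses the combiner $h_j=\sum_{m\in S}h_{m,j}$ of [3]. In place of the fixed scale factor used there, we scale it to unit gain, so the estimated update is $h_j^Hy_j/(P\|h_j\|^2)$. The differences $h_{m,j}-h_j/M$ are independent of $h_j$. Hence, in distribution,
$$x^{i+1}=T_Sx^i+s^{-1/2}\circ\Big(\frac1{\sqrt M}\sum_{m\in S}g_m\circ(T_mx^i-T_Sx^i)+z\Big).\tag{1}$$
Here $\circ$ is the entrywise product. The entries of $s$, $g_m$ and $z$ are independent, with laws $\mathrm{Gamma}(K,1)$, $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma_z^2/(P^2M\beta\sigma_h^2))$, respectively.

Since $\mathbb E[1/s_j]=1/(K-1)$, the perturbation in (1) has conditional mean zero and conditional second moment
$$\frac{1}{M(K-1)}\sum_{m\in S}\|T_mx^i-T_Sx^i\|^2+\sigma^2,\qquad\sigma^2=\frac{N\sigma_z^2}{P^2M\beta\sigma_h^2(K-1)}.\tag{2}$$

*2) Global aggregation.* The links from the ISs to the PS are error-free, and the PS averages as before. Ideal communication is included below as the case $K=\infty$, $\sigma=0$.

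## IV. Convergence Analysis

**Assumption 1.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** $I\ge2$ and $0<\eta\le\min\{1/L,1/(\mu\tau I)\}$.

The restriction $\eta\le1/(\mu\tau I)$ also appears in [3]. Assumption 2 gives
$$\frac{\mu\eta\tau}2\le\lambda\le\mu\eta\tau\le\frac1I,\qquad q^I\ge\frac14,\qquad1-q^I\ge\frac{\mu\eta\tau I}2.\tag{3}$$
Define
$$\mathcal E=\frac\Gamma\mu\min\Big\{1,u\Big(\frac IM+\frac1K\Big)\Big\}+\frac{\sigma^2}{\mu\eta\tau}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If a fresh uniformly random association is used in every global iteration, then*
$$\limsup_t\mathbb E\|\theta(t)-\bar\theta\|^2\lesssim\mathcal E.$$

*(b) If one uniformly random association is kept throughout, then*
$$\limsup_t\mathbb E\|\theta(t)-\bar\theta\|^2\lesssim\Big(1+\frac1{C\mu\eta\tau I}\Big)\mathcal E.$$

*Proof.* Put
$$d_m=T_m\bar\theta-\bar\theta,\qquad D^2=\frac1n\sum_m\|d_m\|^2,\qquad\varepsilon=\frac I{M-1}+\frac1{K-1}.$$
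We use two lemmas, both proved in the Appendix.

**Lemma 1.** *We have $\|\bar\theta-\theta^*\|^2\le2\Gamma/\mu$ and $D^2\le4u\eta\tau\Gamma$. Under every association rule,*
$$\limsup_t\mathbb E\|\theta(t)-\theta^*\|^2\le2\Gamma/\mu+\sigma^2/\lambda.\tag{4}$$
*If (1) is applied to two models with the same random variables, their mean squared distance contracts by the factor $q^2$.*

**Lemma 2.** *Let $\varepsilon u\le1/32$, let $x^0$ be deterministic, and let $S$ be a uniformly random set of $M$ MUs. Then*
$$\mathbb E\|x^I-\bar\theta\|^2\le q^I\|x^0-\bar\theta\|^2+IB,\qquad B=7\varepsilon D^2+\sigma^2.$$

If $\varepsilon u>1/32$, then $u(I/M+1/K)>1/64$, and both parts follow from Lemma 1. So assume $\varepsilon u\le1/32$. Lemma 1 gives $B/(\mu\eta\tau)\lesssim\mathcal E$.

For (a), convexity of the squared norm and Lemma 2 give
$$\mathbb E\|\theta(t+1)-\bar\theta\|^2\le q^I\,\mathbb E\|\theta(t)-\bar\theta\|^2+IB.$$
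Iterating and using (3) proves the claim.

For (b), the map $x^0\mapsto\mathbb Ex^I$, averaged over $S$ and the channels, is a contraction. Let $\theta_\infty$ be its fixed point, and let $V=\mathbb E\|x^I-\theta_\infty\|^2$ when $x^0=\theta_\infty$. Lemma 2 gives
$$(1-q^I)\|\theta_\infty-\bar\theta\|^2+V\le IB.\tag{5}$$

Two clusters of a uniform association form a uniform edge of the Kneser graph on the $M$-subsets of $[n]$. On functions of mean zero, its normalized adjacency operator has norm at most $M/(n-M)=1/(C-1)$ [13, Sec. 9.4]. Since the channels of different clusters are independent, the covariance of two cluster outputs is at most $V/(C-1)$. The average of all $C$ outputs therefore has variance at most $2V/C$.

Let $e_t^2=\mathbb E\|\theta(t)-\theta_\infty\|^2$. Compare each global iteration with one started at $\theta_\infty$, using the same association and channels. Lemma 1 and the triangle inequality give $e_{t+1}\le q^Ie_t+\sqrt{2V/C}$. Hence
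$$\limsup_te_t^2\le\frac{2V}{C(1-q^I)^2}.$$
Together with (3) and (5), this proves (b). ∎

**Theorem 2.** *Let Assumption 2 hold, with $L\ge2\mu$, $\eta\ge1/(L\tau I)$ and $N>n$. For every $\Gamma\ge0$ there are flat-exact losses that satisfy Assumption 1, have dataset bias $\Gamma$, and give*
$$\liminf_t\mathbb E\|\theta(t)-\theta^*\|^2\gtrsim\mathcal E$$
*for every association rule and every initial model.*

*Proof.* See Sections V-A to V-C. ∎

Since $\bar\theta=\theta^*$ for these losses, Theorem 1(a) is tight in this range. Theorem 1(b) is tight as well when $C\mu\eta\tau I\ge1$. The next result shows that the dependence on $C$ is lost at the second local iteration.

**Corollary 1.** *Let Assumption 1 hold, with $\eta\le\min\{1/L,1/(2\mu\tau)\}$ and $I=1$. Under every association rule,*
$$\limsup_t\mathbb E\|\theta(t)-\bar\theta\|^2\lesssim\frac1C\Big(\frac{u\Gamma}{\mu K}+\frac{\sigma^2}{\mu\eta\tau}\Big).$$

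*Proof.* Condition on $\theta=\theta(t)$, and let $W$ be the variance over $m$ of $T_m\theta-T_m\bar\theta$. Each $T_m$ is $q$-Lipschitz, so
$$\|T_{[n]}\theta-\bar\theta\|^2+W\le q^2\|\theta-\bar\theta\|^2.$$
By (2), the channels add variance at most $[2(W+D^2)/(K-1)+\sigma^2]/C$. The part containing $W$ is at most $W$, because $C(K-1)\ge2$. Now iterate, and use the bound on $D$ in Lemma 1, which does not involve $I$. ∎

**Remark.** The factor $1/C$ on the channel terms of [3] is thus correct for $I=1$. Under the conditions of Theorem 2, it cannot appear in a bound in terms of $\mu$, $L$ and $\Gamma$. In the worst case, interference stops being the dominant term once $K\ge M/I$. If $uI\ge M$, the examples attain the universal ceiling (4) up to a constant, even with ideal links.

We next consider speed, with ideal links and fixed clusters $S_1,\dots,S_C$. Suppose that the losses are $C^2$ and every $T_{S_c}$ fixes $\bar\theta$, so that both schemes have the same limit. Let $J_c$ be the Jacobian of $T_{S_c}$ at $\bar\theta$. One global iteration of the flat and hierarchical schemes then has Jacobian
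$$\bar J=\frac1C\sum_cJ_c\qquad\text{and}\qquad H=\frac1C\sum_cJ_c^I,$$
respectively. Let $\rho(H)$ denote the spectral radius.

**Theorem 3.** *(a) In this setting, under Assumption 1 and $\eta\le1/L$,*
$$1-\rho(H)^2\ge\frac{1-\|\bar J\|^2}{17+4\tau/I}.$$

*(b) Let $M$ and $C$ be even, $I\ge2$, $\tau\ge12I$, $N\ge3$ and $\eta=1/L$. There are such losses and clusters, with $L/\mu=2\tau^2$, for which*
$$\rho(H)\ge1-9I/\tau .$$
*On the same losses, flat FL with any period at least $\tau$ converges to $\theta^*$, and its Jacobian there has norm at most $0.6$.*

*Proof.* Part (b) is proved in Section V-D. For (a), the Jacobian $Q$ of a gradient step satisfies $0\preceq Q\preceq\mathrm{Id}$, so $\|Qx\|^2+\|x-Qx\|^2\le\|x\|^2$. Telescoping over $\tau$ steps, applying Cauchy–Schwarz and averaging over a cluster give
$$\|J_cx\|^2+\tau^{-1}\|x-J_cx\|^2\le\|x\|^2.\tag{6}$$

Let $Hx=zx$ for a complex unit vector $x$, and put $\Delta=1-|z|^2$. We may assume $|z|^2\ge1/2$. Writing $\mathbb E_c$ for the average over clusters,
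$$\big(1-\mathbb E_c\|J_c^Ix\|^2\big)+\mathbb E_c\|J_c^Ix-zx\|^2=\Delta,$$
and both terms are nonnegative.

The norms $\|(\mathrm{Id}-J_c)J_c^ix\|$ do not increase with $i$. Summing (6) along the orbit therefore gives
$$\mathbb E_c\|(\mathrm{Id}-J_c)J_c^Ix\|^2\le\tau\Delta/I.$$
Since $\|\mathrm{Id}-J_c\|\le2$, it follows that
$$\mathbb E_c\|x-J_cx\|^2\le|z|^{-2}\big(\sqrt{\tau\Delta/I}+2\sqrt\Delta\big)^2\le(4\tau/I+16)\Delta.$$
Finally,
$$1-\|\bar Jx\|^2\le\big(1-\mathbb E_c\|J_cx\|^2\big)+\mathbb E_c\|x-J_cx\|^2\le(17+4\tau/I)\Delta.\qquad∎$$

**Remark.** If $\tau=1$ or the losses are quadratic, then $0\preceq J_c^I\preceq J_c$ and there is no slowdown. Part (b) needs all three levels of iteration. It exploits the fact that several gradient steps need not form a gradient field [14].

## V. Worst-Case Examples

### A. A Common Building Block

The first two examples turn any displacement of a cluster model into a push along one common direction, which the PS cannot average away. Asymmetric piecewise quadratics serve a similar purpose for gradient noise in [8], [9].

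Put $L_0=u/(\eta\tau)\in[2\mu,L]$, $q_0=(1-\eta L_0)^\tau$ and $\omega=q-q_0$. The mean value theorem gives $\omega\ge(u/2)(1-u/\tau)^{\tau-1}$, so
$$u/6\le\omega\le1-q_0\le u.\tag{7}$$
The hypothesis on $\eta$ gives $uI\ge1$. For a parameter $J\in[1/u,I]$, let $A=(\lambda J)^{-1/2}\ge1$. For a scalar $x$ and a vector $w$, define
$$\mathcal K=\{(x,w):x\ge A\|w\|\},\qquad\varphi(\zeta)=\frac\mu2\|\zeta\|^2+\frac{L_0-\mu}2\operatorname{dist}^2(\zeta,\mathcal K).$$
The function $\varphi$ is $\mu$-strongly convex and $L_0$-smooth.

By Moreau's decomposition, $\zeta=(x,w)$ is the orthogonal sum of its projection on $\mathcal K$ and its projection $(-p,w^\circ)$ on the polar cone. Membership in the two cones gives
$$p\ge0,\qquad\|w^\circ\|\le Ap,\qquad(1+A^2)p+x\ge A\|w\|.\tag{8}$$
A gradient step scales the two components by $1-\eta\mu$ and $1-\eta L_0$, which preserves the decomposition. Thus $\tau$ steps act as
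$$(x,w)\mapsto(qx+\omega p,\;qw-\omega w^\circ).\tag{9}$$

In both examples, every MU applies $\varphi$ to the same coordinate $x$ and to a projection $w$ of the other coordinates. Fix a global iteration. Let $X_i$, $\pi_i$ and $r_i$ be the expectations of $x$, $\omega p$ and $\|w\|$ after $i$ local iterations, averaged over all MUs. A bar denotes the average over $0\le i<I$.

**Lemma 3.** *Let $R\ge0$. If $\bar r\ge R-6JA\bar\pi$ in every global iteration, then*
$$\liminf_t\mathbb E\|\theta(t)\|^2\ge\frac{R^2}{77^2\lambda J}.$$

*Proof.* The perturbation in (1) has mean zero, so $X_{i+1}=qX_i+\pi_i$. By (3), $\bar X\le(X_0)_++\bar\pi/\lambda$. By (7) and $Ju\ge1$, we have $(1+A^2)/\omega\le12/\lambda$. Averaging (8) and using the hypothesis now gives
$$(X_0)_++19\bar\pi/\lambda\ge AR.$$
Consequently,
$$X_I\ge q^IX_0+\frac{I\bar\pi}4\ge q^IX_0+\frac{\lambda I}{76}\big(AR-(X_0)_+\big).$$
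The right side is an increasing contraction in $X_0$. Its fixed point is at least $AR/77$, because $1-q^I\le\lambda I$. Global averaging makes $X_I$ the next value of $X_0$, and Jensen's inequality finishes the proof. ∎

Let $v_1,\dots,v_n\in\mathbb R^n$ be unit vectors with pairwise inner products $-1/(n-1)$, so that $\sum_mv_m=0$. The mean $v_S$ of any cluster satisfies, for each $m\in S$,
$$\|v_S\|^2=\langle v_m,v_S\rangle=\gamma:=\frac{n-M}{M(n-1)}\in\Big[\frac1{2M},\frac1M\Big].$$
Put $b^2=2\Gamma/L_0$. Coordinates not mentioned below carry the loss $\frac\mu2\|\cdot\|^2$.

### B. The Cost of Clustering

Let $y\in\mathbb R^n$, and let $\Pi_m$ be the projection orthogonal to $v_m$. Take $J=\min\{I,M/u\}$ and
$$F_m(x,y)=\varphi(x,\Pi_my)+\frac{L_0}2\big(\langle v_m,y\rangle-b\big)^2.$$
Then $\theta^*=0$ and the dataset bias is $\Gamma$. Started at $0$, each MU moves along $v_m$ by a distance independent of $m$. Hence $0$ is the fixed point of flat FL for every period and step size, and the losses are flat-exact. The term $\varphi$ becomes active once an MU receives the displacements of the others in its cluster.

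Let $Y_i$ be the expectation of $\langle y,v_S\rangle/\sqrt\gamma$ after $i$ local iterations, averaged over clusters. All clusters start from the same model and their vectors $v_S$ sum to zero. Thus $Y_0=0$ under every association.

By (9), the $y$-component of $T_m$ is
$$qy-\omega\langle v_m,y\rangle v_m+(1-q_0)bv_m-\omega w_m^\circ.$$
With $\varrho=q-\omega\gamma$, (7) and (8) give
$$Y_{i+1}\ge\varrho Y_i+ub\sqrt\gamma/6-A\pi_i.\tag{10}$$

We have $\varrho\ge q(1-u\gamma)\ge(1-1/J)^2$ and $J\ge2$. So $\sum_{k<i}\varrho^k\ge\min\{i,J\}/16$, and the average of this quantity over $i$ is at least $J/64$. Also,
$$\sum_{k<I}\varrho^k\le\min\{I,1/(\omega\gamma)\}\le12J.$$
Unrolling (10) yields
$$\bar Y\ge ub\sqrt\gamma J/384-12JA\bar\pi.$$

The cluster average of $\langle\Pi_my,v_S\rangle$ equals $(1-\gamma)\langle y,v_S\rangle$. Therefore $\bar r\ge\max\{0,(1-\gamma)\bar Y\}\ge\bar Y/2$. Lemma 3 applies with $R=ub\sqrt\gamma J/768$ and gives
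$$\liminf_t\mathbb E\|\theta(t)\|^2\gtrsim\frac{u^2b^2J}{M\lambda}\gtrsim\frac\Gamma\mu\min\Big\{1,\frac{uI}M\Big\}.\tag{11}$$
Only conditional unbiasedness of the local aggregation was used, so (11) holds for every unbiased receiver.

### C. The Cost of Interference and Noise

This example uses the pairing of coordinates into complex symbols. Let $y$ be the real parts of the first $n$ symbols, $x$ the real part of symbol $n+1$, and $w$ the vector of all $N$ imaginary parts. Take $J=I$ and
$$F_m=\varphi(x,w)+\frac{L_0}2\|y-bv_m\|^2.$$
As before, $\theta^*=0$, the dataset bias is $\Gamma$, and the losses are flat-exact.

At every model, $T_m-T_S$ equals $(1-q_0)b(v_m-v_S)$ on $y$ and vanishes elsewhere. By circular symmetry, half of the energy in (2) falls on $w$. Given the association, the perturbations of $w$ are therefore independent across local iterations. Each has the form $s^{-1/2}\circ\xi$, where $\xi$ is a centered Gaussian vector independent of $s$, and
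$$\mathbb E\|\xi\|^2=(K-1)\nu^2,\qquad\nu^2=\frac12\Big(\frac{(1-q_0)^2b^2(1-\gamma)}{K-1}+\sigma^2\Big).$$

Let $Z_i$ be the sum of the first $i$ perturbations, with weights $q^{i-1},\dots,1$. A centered Gaussian vector $\xi'$ satisfies $\mathbb E\|\xi'\|\ge(\frac2\pi\mathbb E\|\xi'\|^2)^{1/2}$, and $\mathbb Es_j^{-1/2}\ge K^{-1/2}$. Jensen's inequality over $s$ and (3) then give $\mathbb E\|Z_i\|\ge\nu\sqrt i/8$.

The vector $Z_i$ is symmetric given the initial value $w^0$ and the association, so $\mathbb E\|q^iw^0+Z_i\|\ge\mathbb E\|Z_i\|$. By (8) and (9),
$$r_i\ge\nu\sqrt i/8-A\sum_{k<i}\pi_k .$$
Averaging gives $\bar r\ge\nu\sqrt I/32-IA\bar\pi$. Lemma 3 yields
$$\liminf_t\mathbb E\|\theta(t)\|^2\gtrsim\frac{\nu^2}\lambda\gtrsim\frac{u\Gamma}{\mu K}+\frac{\sigma^2}{\mu\eta\tau}.\tag{12}$$
Choosing the example with the larger of (11) and (12) proves Theorem 2. ∎

### D. The Cost in Speed

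We make the clusters rotate the error by different angles. The rotations largely cancel after one local iteration, but realign after $I$ of them. Turning a vector by many nearby projections is a classical device, used for instance in [15].

*Projections.* Work in a subspace $\mathbb Re_0\oplus\mathbb C^2$, and let $e_1,e_2$ be the standard basis of $\mathbb C^2$. Put $k=\lfloor(\tau-1)/2\rfloor\ge\tau/3$. Given an angle $\phi$, let $\psi_0,\dots,\psi_{2k}$ be equally spaced points on the quarter circles from $e_1$ to $e_2$ and from $e_2$ to $e^{\mathrm i\phi}e_1$. Repeat the last point if needed to obtain $\tau$ points.

Let $P_j$ be the orthogonal projection onto $\mathbb C\psi_j$. Then
$$P_{\tau-1}\cdots P_0=re^{\mathrm i\phi}P_0,\qquad r=\cos^{2k}\frac\pi{2k}\ge1-\frac8\tau.\tag{13}$$
Use $\phi=0$ in half of the clusters and $\phi=2\pi\lfloor I/2\rfloor/I\in[2\pi/3,\pi]$ in the rest.

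*Losses.* In each cluster, begin with $\frac L4\|\theta-e_0\|^2$ for half of the MUs and $\frac L4\|\theta+e_0\|^2$ for the others. From $0$, their iterates are the distinct points $p_j=\pm(1-2^{-j})e_0$. Put
$$Q_j=(1-2\tau^{-2})P_j+\tau^{-2}\mathrm{Id},\qquad E_j=L\big(\tfrac12\mathrm{Id}-Q_j\big).$$
For each $j<\tau$, add to the loss the term
$$\tfrac12\,\chi\big(\delta\ln(\|\theta-p_j\|/a)\big)\,(\theta-p_j)^\top E_j(\theta-p_j).$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-1]$, and vanishes on $[0,\infty)$. Choose $a$ so small that the supports are disjoint and contain no other iterate.

The Hessian of the added term is $\chi E_j+O(\delta L)$. For small $\delta$, the Hessian of the loss therefore has spectrum in $[L/(2\tau^2),L]$. The gradients at the points $p_j$ are unchanged. So $\theta^*=0$ is fixed by every cluster map, and by flat FL with every period. The Jacobian of a gradient step at $p_j$ is $Q_j$ for $j<\tau$, and $\frac12\mathrm{Id}$ afterwards.

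*Rates.* Since $\|Q_j-P_j\|=\tau^{-2}$, each $J_c$ is within $1/\tau$ of the matrix in (13). Hence
$$\|\bar J\|\le\tfrac12+\tfrac1\tau\le0.6,\qquad\|H-r^IP_0\|\le I/\tau.$$
Each further step of flat FL halves its Jacobian.

The matrix $r^IP_0$ is symmetric, and the discs of radius $I/\tau$ about its eigenvalues $0$ and $r^I$ are disjoint. By the Bauer–Fike theorem and continuity of eigenvalues, $H$ has an eigenvalue in the second disc. Thus $\rho(H)\ge r^I-I/\tau\ge1-9I/\tau$, which proves Theorem 3(b). ∎

## VI. Conclusions

We have determined, up to constants, the worst-case error floor that local aggregation adds to flat FL for the model and step sizes considered. Redrawing the clusters at random is order-optimal, and additional clusters reduce none of the three terms. With ideal links, local aggregation can also slow convergence by a factor of order $\tau/I$. That example uses a particular association and concerns only the asymptotic rate near the optimum.

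We have not determined the floor for $\eta<1/(L\tau I)$, or for fixed associations with $C\mu\eta\tau I\ll1$. Mini-batch noise and unequal path losses are also outside the analysis.

## Appendix

*Proof of Lemma 1.* Let $\alpha=q(1-\eta L)/(\eta L\tau)\ge0$. Since $q\ge1/2$, we have $1+\alpha\ge1/(2u)$. Write $\Gamma_m=F_m(\theta^*)-\min F_m$. For $g=\nabla F_m(x)$ and $g'=\nabla F_m(x')$, Assumption 1 gives
$$2\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2+\|g-g'\|^2/L,$$
$$2\langle g,x-\theta^*\rangle\ge\mu\|x-\theta^*\|^2+\|g\|^2/L-2\Gamma_m.$$
Expand one gradient step, unroll $\tau$ steps, and apply Cauchy–Schwarz to the sum of the gradients. This yields
$$\|T_mx-T_mx'\|^2\le q\|x-x'\|^2-\alpha\|(T_mx-x)-(T_mx'-x')\|^2,\tag{14}$$
$$\|T_mx-\theta^*\|^2\le q\|x-\theta^*\|^2+2\lambda\Gamma_m/\mu-\alpha\|T_mx-x\|^2.\tag{15}$$

Average (15) at $x=\bar\theta$ and use $\sum_md_m=0$. We obtain
$$\lambda\|\bar\theta-\theta^*\|^2+(1+\alpha)D^2\le2\lambda\Gamma/\mu,$$
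which gives the first two claims.

By (2) and $K\ge2$, the conditional expectation of $\|x^{i+1}-\theta^*\|^2$ is at most $\sigma^2$ plus the cluster average of $\|T_mx^i-\theta^*\|^2$. Applying (15), averaging over clusters and iterating proves (4).

For two coupled models, the noise $z$ cancels. The same variance calculation bounds their mean squared distance by the cluster average of $\|T_mx-T_mx'\|^2$. This is at most $q^2\|x-x'\|^2$, because a gradient step is $(1-\eta\mu)$-Lipschitz. ∎

*Proof of Lemma 2.* We use a leave-one-out argument in the spirit of algorithmic stability [16]. Let $k$ be a uniformly chosen member of $S$, and put $S'=S\setminus\{k\}$. Define
$$f_i=T_kx^i-T_Sx^i,\qquad U_i^2=\mathbb E\|f_i\|^2,\qquad\bar U^2=\frac1I\sum_{i<I}U_i^2 .$$

*Step 1: the influence of one MU.* Let $\mathcal A_i$ be the map (1) with $S'$ in place of $S$, keeping the factor $M^{-1/2}$ and the same random variables. As in Lemma 1, it does not increase mean squared distances. Put $y^0=x^0$, $y^{i+1}=\mathcal A_i(y^i)$ and $\ell_i^2=\mathbb E\|x^i-y^i\|^2$. Direct subtraction gives
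$$x^{i+1}-\mathcal A_i(x^i)=\frac{f_i}{M-1}+(Ms)^{-1/2}\circ\Big(g_k-\frac1{M-1}\sum_{m\in S'}g_m\Big)\circ f_i .$$

The last term has conditional mean zero. It is uncorrelated with $\mathcal A_i(x^i)-\mathcal A_i(y^i)$, in which the coefficients of the $g_m$ sum to zero over $S'$. Hence
$$\ell_{i+1}^2\le\Big(\ell_i+\frac{U_i}{M-1}\Big)^2+\frac{U_i^2}{(M-1)(K-1)}.$$
By induction, for $i\le I$,
$$\ell_i\le\frac{\sum_{j<i}U_j}{M-1}+\Big(\frac{\sum_{j<i}U_j^2}{(M-1)(K-1)}\Big)^{1/2}\le\frac32\varepsilon\bar U.\tag{16}$$

*Step 2: correlation with the cluster model.* Let $d_{S'}$ be the mean of $d_m$ over $S'$, and put $\kappa=(M-1)/(n-M+1)$. Since $\sum_md_m=0$, the vector $d_k+\kappa d_{S'}$ has mean zero given $S'$ and $y^i$. By symmetry,
$$\mathbb E\langle d_k,x^i-\bar\theta\rangle=\mathbb E\langle d_{S'},x^i-\bar\theta\rangle .$$
Therefore
$$\mathbb E\langle d_k,x^i-\bar\theta\rangle=\frac{\mathbb E\langle d_k+\kappa d_{S'},x^i-y^i\rangle}{1+\kappa}\le D\ell_i.\tag{17}$$

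*Step 3: the error recursion.* Put $a_i=\mathbb E\|x^i-\bar\theta\|^2$. By (2),
$$a_{i+1}=\mathbb E\|T_kx^i-\bar\theta\|^2-U_i^2+\frac{U_i^2}{K-1}+\sigma^2.$$
The first term equals
$$\mathbb E\|T_kx^i-T_k\bar\theta\|^2+2\mathbb E\langle d_k,f_i\rangle+2\mathbb E\langle d_k,x^{i+1}-\bar\theta\rangle-D^2.$$

Since $U_i^2\le\mathbb E\|T_kx^i-x^i\|^2$, the triangle inequality gives
$$\mathbb E\|T_kx^i-x^i-d_k\|^2\ge(U_i-D)_+^2.$$
Combine this with (14), (17), the bound $\mathbb E\langle d_k,f_i\rangle\le DU_i$, and $1+\alpha\ge1/(2u)$. We obtain
$$a_{i+1}\le qa_i-\frac{(U_i-D)_+^2}{2u}+2D\ell_{i+1}+\varepsilon U_i^2+\sigma^2.$$

Let $v^2=\frac1I\sum_{i<I}(U_i-D)_+^2$, so that $\bar U\le D+v$. When the recursion is unrolled, all weights lie in $[1/4,1]$ by (3). Using (16),
$$a_I\le q^Ia_0+I\Big(-\frac{v^2}{8u}+\varepsilon(3D\bar U+\bar U^2)+\sigma^2\Big).$$
Finally, $3D\bar U+\bar U^2\le7D^2+4v^2$ and $4\varepsilon\le1/(8u)$. ∎

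## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni and H. V. Poor, "Blind federated edge learning," arXiv:2010.10030.

[3] O. Aygün, M. Kazemi, D. Gündüz and T. M. Duman, "Hierarchical over-the-air federated edge learning," arXiv:2112.11167.

[4] O. Aygün, M. Kazemi, D. Gündüz and T. M. Duman, "Over-the-air federated edge learning with hierarchical clustering," arXiv:2207.09232.

[5] S. M. Azimi-Abarghouyi and V. Fodor, "Scalable hierarchical over-the-air federated learning," arXiv:2211.16162.

[6] J. Wang, S. Wang, R.-R. Chen and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," arXiv:2010.12998.

[7] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

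[8] B. Woodworth et al., "Is local SGD better than minibatch SGD?" arXiv:2002.07839.

[9] M. Glasgow, H. Yuan and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741.

[10] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389.

[11] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," arXiv:2405.11667.

[12] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

[13] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.

[14] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," *ALT*, 2022.

[15] E. Kopecká and V. Müller, "A product of three projections," *Studia Mathematica*, vol. 223, 2014.

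[16] M. Hardt, B. Recht and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.
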